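# Square-Root Microchoice Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a learning algorithm that makes $d$ choices, each by applying an arbitrary rule to the answers to a batch of $q$ statistical queries. The Microchoice bound of Langford and Blum calls for a sample proportional to $K$, the sum of the logarithms of the choice set sizes. We show that, at fixed tolerance and confidence, $O(\sqrt{K\ln 2q}+\ln 2dq)$ examples suffice if the oracle answering the queries may inspect the current rule and perturb its answers within the tolerance. The oracle is not computationally efficient. At the cost of a logarithmic factor, $K$ can be replaced by the logarithm of the number of nodes in Freund's distribution-dependent query tree. For choice sets of size $N$, with $d$ and $q$ large and $q\le N\le q^{\min(d,\sqrt q)}$, the resulting rate $\sqrt{d\ln N\ln q}$ is optimal up to a constant factor at tolerance $1/10$.

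## 1 Introduction

A learning algorithm often computes far more than it keeps. At each step it may examine a large table of statistics, make one decision, and discard the table. Langford and Blum [LB03] showed that the decisions alone control overfitting. If they are drawn from sets $C_1,\dots,C_d$, then about $K=\sum_i\ln|C_i|$ examples suffice for constant accuracy, however the decisions were reached. Freund's query tree [Fre98] refines this kind of count by removing decisions that accurate statistics could never produce.

Both analyses charge a fixed number of examples for each bit of choice. Is that the true price?

Work on adaptive data analysis shows that noisy answers can lower it, but the known methods lose much of the benefit of a small choice set. Adding noise to the statistics costs the square root of their number, including all those that are discarded. Randomizing the decision by the exponential mechanism costs the full $\ln|C_i|$ within each step, and saves only across steps.

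We show that the price is the square root of $K$, up to logarithmic factors. For every rule that maps $q$ statistics to $N$ outcomes, there is a bounded perturbation of the statistics under which the influence of one example on the outcome scales as $\sqrt{\ln N\ln 2q}$. The rule need not be convex, monotone or continuous. Applying such a perturbation at each step keeps every answer within $\alpha$ of its true value, with probability $9/10$, using

$$O\!\left(\frac{\sqrt{K\ln 2q}+\ln 2dq}{\alpha^2}\right)$$

examples. We also prove a matching lower bound at constant tolerance, including the factor $\sqrt{\ln q}$, for the range of parameters in the abstract.

The improvement has two costs. The algorithm receives perturbed answers, so its hypothesis may differ from the one it would produce from exact sample averages. Also, the perturbation is computed from the rule by a convex program of size exponential in $q$. Our results therefore concern sample size only.

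Section 2 sets up the model and reviews the known bounds. Section 3 proves the square-root bound. Section 4 adapts it to Freund's query tree and makes it self-bounding. Section 5 gives the lower bound, and Section 6 compares the results and methods with earlier work.

Self-bounding algorithms originate with [Fre98], and the batch model we use is from Section 4.4 of [LB03]. The use of randomized answers to protect adaptively chosen queries is due to Dwork et al. [DFH+15a].

## 2 Query Tree Review

Let $S=(z_1,\dots,z_m)$ be drawn independently from an unknown distribution $P$ on an example space $Z$. A statistical query [Kea93] is a predicate $\chi:Z\to\{0,1\}$.

We describe a learning algorithm by a finite rooted tree $A$. Each internal node $v$ has $q$ queries, a set of children $C_v$, and a *rule* $f_v:[0,1]^q\to C_v$. On receiving an answer vector $a_v$, the algorithm moves to $f_v(a_v)$. Leaves carry hypotheses. Let $d\ge1$ bound the number of internal nodes on a path, and put

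$$K=\max_{\text{root-to-leaf paths}}\ \sum_{\text{internal }v\text{ on the path}}\ln|C_v|.$$

Write $P_v$ and $\hat P_v$ for the vectors of true and empirical means of the queries at $v$. An unmarked norm is the maximum norm. The *true query tree* $T_A(P,\alpha)$ consists of the nodes reachable using answers with $\|a_v-P_v\|\le\alpha$. Throughout, $0<\alpha\le1$ and $0<\delta\le1/2$.

An *oracle* holds $S$. At each visited node it is shown the queries and the rule, and it returns $a_v$. We call a run *good* if every visited internal node satisfies

$$\|a_v-\hat P_v\|\le\alpha/2\qquad\text{and}\qquad\|\hat P_v-P_v\|\le\alpha/2 .$$

A good run stays in $T_A(P,\alpha)$. It also bounds the error of the output. To see this, insert above each leaf a node with one child that asks for the error of the leaf's hypothesis. This does not change $K$, and on a good run the true and empirical errors differ by at most $\alpha/2$.

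There are at most $e^K$ nodes at each depth. By Hoeffding's inequality, exact empirical answers give a good run with probability $1-\delta$ from $O((K+\ln(2dq/\delta))/\alpha^2)$ examples. This is the Microchoice bound in the form we need.

Suppose every choice set has size $N$. The table lists the bounds that hold for arbitrary $Z$, with $\alpha$ and $\delta$ fixed and logarithmic factors in $d$ and $q$ omitted.

| Method | Examples |
|---|---|
| Microchoice, or description length [LB03, DFH+15b] | $d\ln N$ |
| Fresh data at each node | $d$ |
| Independent noise on each answer [DFH+15a, BNS+16] | $\sqrt{dq}$ |
| Exponential mechanism at each node [MT07, BNS+16] | $\sqrt d\,\ln N$ |
| Theorem 3.5 | $\sqrt{d\ln N}$ |

### 2.1 A Motivating Example

Divide the $q$ queries into $s$ equal blocks, and let the rule report which blocks have average answer above $1/2$. Then $N=2^s$. One example can move every empirical mean by $1/m$ in the same direction.

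Independent noise of size $\alpha$ largely cancels within a block, so one example can change the distribution of the choice by about $\sqrt q/(\alpha m)$. The exponential mechanism guarantees about $s/(\alpha m)$. If we instead add one noise variable to all the answers in a block, the change is about $\sqrt s/(\alpha m)$.

Here the noise was fitted to the visible structure of the rule. The next section shows that nearly as good a fit exists for every rule.

## 3 The Square-Root Microchoice Bound

We first make a single choice insensitive to any one example. We then add up the sensitivities along a path and convert the total into accuracy.

Sensitivity will be measured by the triangular discrimination

$$\Delta(\mu,\nu)=\sum_c\psi(\mu(c),\nu(c)),\qquad \psi(a,b)=\frac{(a-b)^2}{a+b},\qquad\psi(0,0)=0 .$$

It is continuous and jointly convex. For probability vectors,

$$\|\sqrt\mu-\sqrt\nu\|_2^2\le\Delta(\mu,\nu)\le2\|\sqrt\mu-\sqrt\nu\|_2^2,\qquad \|\mu-\nu\|_1\le\sqrt{2\Delta(\mu,\nu)}. \tag{1}$$

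The first two inequalities follow from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$, and the last is Cauchy–Schwarz. We write $H$ for Shannon entropy in nats.

### 3.1 Stabilizing One Choice

Fix a node. Its vector of counts $x=m\hat P_v$ lies in $G=\{0,\dots,m\}^q$. Call $x,y\in G$ *neighbors* if $\|x-y\|\le1$, allowing $x=y$. Replacing one example moves the counts to a neighbor.

Put $f(x)=f_v(x/m)$ and $N=|f(G)|$. For $c\in f(G)$, let

$$D_c(x)=\min\{\|x-y\|:y\in G,\ f(y)=c\}.$$

A *kernel* $M$ assigns to each $x\in G$ a distribution $M_x$ on $f(G)$. It has *radius* $r$ if $M_x(c)=0$ whenever $D_c(x)>r$. An oracle implements such a kernel by drawing $c\sim M_x$ and answering $y/m$, where $y$ is a nearest point with $f(y)=c$. This answer is within $r/m$ of $\hat P_v$. For a general kernel and a given $r$, define the *leakage*

$$\ell_x(M)=M_x\{c:D_c(x)>r\}.$$

We want a kernel of small radius for which $\Delta(M_x,M_y)$ is small at all neighbors. By the minimax theorem, it will be enough to handle each distribution on pairs of neighbors separately. Such a distribution defines a random walk, and we use that walk as the noise. Two facts make this work: a stationary reversible walk moves only about $\sqrt{t\ln 2q}$ in time $t$, and the sensitivity of the choice is at most the rate at which its entropy grows.

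**Lemma 3.1** *(Random Walk Lemma) Let $\Lambda>0$, $r\ge2\Lambda$ and $\tau=r^2/(4\Lambda)$. Let $w$ be a symmetric probability distribution on ordered pairs of neighbors $(x,y)$. There are kernels $M^t$, $0\le t\le\tau$, such that $\eta(t)=\mathbf E_wH(M^t_x)$ is continuous, vanishes at $0$, and is differentiable for $t>0$, with*

$$\mathbf E_w\,\Delta(M^t_x,M^t_y)\le\eta'(t),\qquad \mathbf E_w\,\ell_x(M^t)\le2qe^{-\Lambda}.$$

Proof. Let $\pi(x)=\sum_yw(x,y)$. On the support of $\pi$, let $X_t$ be the chain that jumps at rate one, from $x$ to $y$ with probability $w(x,y)/\pi(x)$. Start it from $X_0\sim\pi$. Let $M^t_x$ be the law of $f(X_t)$ given $X_0=x$. Off the support of $\pi$, let $M_x^t$ be the point mass at $f(x)$. Then $\eta$ is continuous and $\eta(0)=0$.

The backward equation is

$$\pi(x)\,\partial_tM^t_x(c)=\sum_yw(x,y)\big(M^t_y(c)-M^t_x(c)\big).$$

On a connected component of the chain, $M^t_x(c)$ is either positive for all $x$ and all $t>0$, or identically zero. Omit the zero terms. Differentiating and using the symmetry of $w$ gives

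$$\eta'(t)=\frac12\sum_{x,y}w(x,y)\sum_c\big(M^t_x(c)-M^t_y(c)\big)\big(\ln M^t_x(c)-\ln M^t_y(c)\big).$$

The logarithmic mean is at most the arithmetic mean, so $(a-b)(\ln a-\ln b)\ge2\psi(a,b)$. This proves the first inequality.

For the second, let $\phi$ be a coordinate function or its negative. Put $\lambda=2\Lambda/r\le1$ and

$$u_t(x)=\mathbf E\big[e^{\lambda(\phi(X_t)-\phi(x))}\mid X_0=x\big],\qquad F(t)=\sum_x\pi(x)u_t(x)^2 .$$

The backward equation and symmetry give

$$F'(t)=2\sum_{x,y}w(x,y)\,u_t(x)u_t(y)\cosh\big(\lambda(\phi(y)-\phi(x))\big)-2F(t)\le2(\cosh\lambda-1)F(t).$$

Here we used $|\phi(y)-\phi(x)|\le1$ and $2u_t(x)u_t(y)\le u_t(x)^2+u_t(y)^2$. Since $F(0)=1$ and $\cosh\lambda-1\le\lambda^2$, we have $\sum_x\pi(x)u_t(x)\le\sqrt{F(t)}\le e^{t\lambda^2}$. By Markov's inequality,

$$\Pr[\phi(X_t)-\phi(X_0)>r]\le e^{\tau\lambda^2-\lambda r}=e^{-\Lambda}.$$

A union bound over the $2q$ functions $\phi$ finishes the proof, because $D_{f(X_t)}(X_0)\le\|X_t-X_0\|$. ∎

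The entropy can never exceed $\ln N$, so it must grow slowly at some time. This gives the central lemma.

**Lemma 3.2** *(Stable Choice Lemma) For every $f$ and every $r\ge2\ln 32q$, there is a kernel of radius $2r$ such that all neighbors $x,y$ satisfy*

$$\Delta(M_x,M_y)\le\frac{40\,\ln N\,\ln 32q}{r^2}.$$

Proof. The case $N=1$ is trivial, so assume $N\ge2$. Take $\Lambda=\ln32q$ and $\kappa=(\ln N)/\tau=4\Lambda(\ln N)/r^2$. For neighbors $x,y$, set

$$J_{xy}(M)=\Delta(M_x,M_y)/\kappa+8\ell_x(M)+8\ell_y(M).$$

Given a symmetric $w$, apply Lemma 3.1. Since $\eta(\tau)\le\ln N$, the mean value theorem gives a time $t$ with $\eta'(t)\le\kappa$. The average leakage is at most $1/16$, so $\mathbf E_wJ_{xy}(M^t)\le2$. As $J_{xy}=J_{yx}$, symmetrizing shows that such a kernel exists for every distribution $w$ on neighbors.

Each $J_{xy}$ is convex and continuous on the compact convex set of kernels. By the minimax theorem, one kernel $M$ has $J_{xy}(M)\le2$ for all neighbors. In particular $\Delta(M_x,M_y)\le2\kappa$, and taking $y=x$ gives $\ell_x(M)\le1/8$.

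It remains to remove the leakage. Define

$$g_c(x)=\min\{1,\ \max\{0,\ 2-D_c(x)/r\}\},\qquad u_x(c)=g_c(x)\sqrt{M_x(c)},\qquad \tilde M_x(c)=\frac{u_x(c)^2}{\|u_x\|_2^2}.$$

Then $\|u_x\|_2^2\ge7/8$, and $\tilde M$ has radius $2r$. Each $g_c$ changes by at most $1/r$ between neighbors, so (1) gives $\|u_x-u_y\|_2\le\sqrt{2\kappa}+1/r$. Any two nonzero vectors satisfy

$$\left\|\frac u{\|u\|_2}-\frac{u'}{\|u'\|_2}\right\|_2^2\le\frac{\|u-u'\|_2^2}{\|u\|_2\|u'\|_2}.$$

Using (1) again, and $\Lambda\ln N>2$, we obtain

$$\Delta(\tilde M_x,\tilde M_y)\le\frac{16}7\Big(\sqrt{2\kappa}+\frac1r\Big)^2\le\frac{32}{7}\cdot\frac{8\Lambda\ln N+1}{r^2}\le\frac{40\Lambda\ln N}{r^2}.\qquad∎$$

### 3.2 Adding Up the Choices

**Lemma 3.3** *(Chain Rule) Consider two random descents of a finite tree, with child distributions $\mu_v$ and $\nu_v$ at node $v$. Let $\mu(v)$ and $\nu(v)$ be the probabilities of reaching $v$. The two distributions on leaves have triangular discrimination at most*

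$$4\sum_{\text{internal }v}\min\{\mu(v),\nu(v)\}\,\Delta(\mu_v,\nu_v).$$

Proof. Start with the term $\psi(1,1)=0$ for the root. Repeatedly replace the term $\psi(\mu(v),\nu(v))$ of an internal node by the terms of its children. The final sum is the quantity we want.

Put $a=\mu(v)$ and $b=\nu(v)$. If $ab=0$, the replacement changes nothing. Otherwise use $\psi(a,b)=a+b-4ab/(a+b)$ and the identity

$$\frac{bp+ap'}{(a+b)^2}-\frac{pp'}{ap+bp'}=\frac{ab\,(p-p')^2}{(a+b)^2(ap+bp')}.$$

Sum the identity over the children, with $p=\mu_v(c)$ and $p'=\nu_v(c)$, omitting those with $p=p'=0$. This shows that the replacement increases the sum by

$$\frac{4a^2b^2}{(a+b)^2}\sum_c\frac{(\mu_v(c)-\nu_v(c))^2}{a\mu_v(c)+b\nu_v(c)}\le\frac{4a^2b^2\,\Delta(\mu_v,\nu_v)}{(a+b)^2\min\{a,b\}}\le4\min\{a,b\}\,\Delta(\mu_v,\nu_v).\qquad∎$$

### 3.3 From Stability to Accuracy

To control all the queries on the path, we introduce a *monitor* in the manner of [BNS+16]. It knows $P$ and exists only in the analysis.

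Fix $L\ge\ln(2dq/\delta)$ and put $\lambda=8L/\alpha$. For a function $\xi$ on $Z$, let $\operatorname{dev}(\xi)$ be its empirical mean minus its true mean. At each internal node, before the choice is made, the monitor gives each of the $2q$ signed queries $\xi=\pm\chi$ the weight

$$W_\xi=\exp\big(\lambda(\operatorname{dev}(\xi)-\alpha/4)\big),\qquad W=\sum_\xi W_\xi .$$

With probability $W_\xi/(1+W)$ it halts the run and reports $\xi$. With probability $1/(1+W)$ it lets the run continue.

Call $v$ *bad* if $\|\hat P_v-P_v\|>\alpha/2$. At a bad node $W\ge e^{2L}$. Let $\rho_S(v)$ be the probability that the monitored run on $S$ reaches $v$ and is not halted there.

**Lemma 3.4** *(Transfer Lemma) Suppose the oracle uses at each node $v$ a kernel $M^v$ of radius $\alpha m/2$. Suppose there are nonnegative functions $\kappa_v$ such that*

$$\Delta(M^v_x,M^v_y)\le\kappa_v(x)+\kappa_v(y)\ \text{ for all neighbors},\qquad \sum_v\rho_S(v)\,\kappa_v(m\hat P_v)\le B\ \text{ for all }S .$$

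*Then the unmonitored run fails to be good with probability at most*

$$\frac{64\sqrt B}{\alpha}+\frac{768L}{\alpha^2m}+\frac{2\delta}3 .$$

Proof. We first show that the monitored run is stable. Let $S$ and $S'$ differ in one example, and put $\epsilon=\lambda/m$. At a given node, let $s$ and $s'$ be the total halting probabilities.

Each weight changes by a factor of at most $e^\epsilon$, so each probability of reporting a particular $\xi$ changes by a factor of at most $e^{2\epsilon}$. Two numbers within that factor satisfy $|a-b|\le\epsilon(a+b)$. The halting outcomes therefore contribute at most $\epsilon^2(s+s')$ to $\Delta$. For the outcome of continuing,

$$|s-s'|=|W-W'|(1-s)(1-s')\le\epsilon\,[\,s(1-s')+s'(1-s)\,].$$

The bracket is at most $s+s'$ and at most $(1-s)+(1-s')$. So this outcome also contributes at most $\epsilon^2(s+s')$.

Apply Lemma 3.3 to the tree in which monitor steps and choices alternate. Each run halts at most once, so the monitor steps contribute at most $16\epsilon^2$ in total. The choices contribute at most $8B$. By (1), the two distributions of outcomes have $\ell_1$ distance at most $4\sqrt B+6\epsilon$.

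Let $\xi_S$ be the reported function, or zero if the run is never halted. Let $S^i$ be $S$ with $z_i$ redrawn independently. Then $\xi_{S^i}$ has the same law as $\xi_S$ and is independent of $z_i$. Hence

$$\mathbf E\operatorname{dev}(\xi_S)=\frac1m\sum_i\mathbf E\big[\xi_S(z_i)-\xi_{S^i}(z_i)\big]\le4\sqrt B+6\epsilon. \tag{2}$$

Next we show that reported deviations are seldom small. If $u=\alpha/8-\operatorname{dev}(\xi)$ is positive, then $uW_\xi=e^{-L}ue^{-\lambda u}\le e^{-L}/(e\lambda)$. A run meets at most $2dq$ signed queries, so

$$\mathbf E\operatorname{dev}(\xi_S)\ge\frac\alpha8\Pr[\text{halt}]-\frac{\delta}{e\lambda}. \tag{3}$$

Since $eL>3$, inequalities (2) and (3) give

$$\Pr[\text{halt}]\le\frac{32\sqrt B}\alpha+\frac{384L}{\alpha^2m}+\frac\delta3 .$$

Finally, couple the monitored and unmonitored runs so that they agree until the monitor halts. An unmonitored run that is not good visits a bad node. Given this, the monitor halts with probability at least $1/2$. The failure probability is thus at most $2\Pr[\text{halt}]$. ∎

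**Theorem 3.5** *(Square-Root Microchoice Theorem) There is an oracle, using only $m$, $\alpha$ and the current $\hat P_v$ and $f_v$, such that for every $A$ and every $P$ the run is good with probability at least $1-\delta$ whenever*

$$m\ge\frac{3500}{\delta\alpha^2}\left(\sqrt{K\ln32q}+\ln\frac{2dq}\delta\right).$$

Proof. Use the kernels of Lemma 3.2 with $r=\alpha m/4$, which is at least $2\ln32q$. In Lemma 3.4, take $L=\ln(2dq/\delta)$ and the constant functions $\kappa_v=20\ln|C_v|\ln(32q)/r^2$. Along any path these sum to at most $B=320K\ln(32q)/(\alpha m)^2$. The failure probability is at most

$$\frac{1145\sqrt{K\ln32q}+768L}{\alpha^2m}+\frac{2\delta}3\le\delta .\qquad∎$$

We have not optimized the constants. Section 4.2 replaces the factor $1/\delta$ by a logarithm when the algorithm can be rerun.

### 3.4 Examples

#### 3.4.1 Repeated Feature Selection

Consider a stagewise learner on $n$ features. Each stage measures $n^2$ pairwise statistics on the examples that the current model gets wrong. It then runs any procedure on this table to select a subset of the features, and the subset determines the next model. Here $q=n^2$ and $N=2^n$.

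For $d=n^2$ stages and constant tolerance, the Microchoice bound asks for about $n^3$ examples. Each of the other three earlier methods in Section 2 asks for at least about $n^2$. Theorem 3.5 asks for $O(n^{3/2}\sqrt{\ln n})$, whatever the selection procedure.

#### 3.4.2 The Ideal Prior and Replicability

Section 2.1 of [LB03] observes that the best prior for an Occam bound is the unknown distribution $p$ of the algorithm's own output. Under our oracle, one sample determines $p$ approximately.

Let $\mu_S$ be the distribution of the final leaf given $S$, so that $p=\mathbf E\mu_S$. When $\alpha m\ge8\ln32q$, Lemmas 3.2 and 3.3 give $\Delta(\mu_S,\mu_{S^i})\le2560K\ln(32q)/(\alpha m)^2$. Apply the Efron–Stein inequality to each coordinate of $\sqrt{\mu_S}$. For an independent sample $S'$,

$$\mathbf E\|\sqrt{\mu_S}-\sqrt p\|_2^2\le\mathbf E\|\sqrt{\mu_S}-\sqrt{\mu_{S'}}\|_2^2\le\frac{2560\,K\ln32q}{\alpha^2m},$$

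where the first inequality is convexity.

If the whole tree is available, we can draw the leaf from $\mu_S$ by correlated sampling [KT02]. Two draws with shared random bits then differ with probability at most twice the total variation distance. So $O(K\ln(2q)/(\alpha\gamma)^2)$ examples, in addition to those required by Theorem 3.5, make two independent samples yield the same hypothesis with probability $1-\gamma$. This is replicability in the sense of [ILPS22]. For fixed $\gamma$ and $\delta$, it costs only a factor $O(\ln 2q)$ more than the Microchoice bound.

## 4 Adapting to Freund's Query Tree

For a favorable distribution, $T_A(P,\alpha)$ is a small part of $A$. We would like the sample size to depend on that part alone, although the oracle cannot identify it. The approach is to charge each node for the entropy of its choice in place of $\ln|C_v|$. A descent that stays in a small tree has little total entropy.

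### 4.1 Charging for Entropy

We return to the notation of Section 3.1.

**Lemma 4.1** *(Adaptive Stable Choice Lemma) Let $\Lambda=5\ln2dqm$ and $2\Lambda\le r\le m$. For every $f$, there is a kernel of radius $r$ such that all neighbors satisfy*

$$\Delta(M_x,M_y)\le\frac{12\Lambda^2}{r^2}\Big(H(M_x)+H(M_y)+\frac6d\Big).$$

Proof. Entropy is concave, so the left side minus the right side is convex in $M$. It is also continuous in $M$ and symmetric in $x,y$. Kernels of radius $r$ form a nonempty compact convex set. By the minimax theorem, it suffices to satisfy the inequality on average under each symmetric $w$.

Put $U=2dqm$, and note that $\ln N\le q\ln(m+1)\le qm$. In Lemma 3.1, the function $\ln(\eta(t)+1/d)$ increases by at most $\ln(1+dqm)\le\Lambda$ over $[0,\tau]$. Hence at some time $t$,

$$\mathbf E_w\Delta(M^t_x,M^t_y)\le\eta'(t)\le\frac{4\Lambda^2}{r^2}\Big(\eta(t)+\frac1d\Big).$$

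Write $\ell_x=\ell_x(M^t)$, so that $\mathbf E_w\ell_x\le U^{-4}$. Define $M_x$ by drawing $c\sim M^t_x$ and replacing it by $f(x)$ if $D_c(x)>r$. This kernel has radius $r$, and

$$\|\sqrt{M_x}-\sqrt{M^t_x}\|_2^2\le\|M_x-M^t_x\|_1=2\ell_x .$$

By (1) and the triangle inequality,

$$\mathbf E_w\Delta(M_x,M_y)\le6\,\mathbf E_w\Delta(M^t_x,M^t_y)+24U^{-4}.$$

The binary entropy of $\ell$ is at most $2\sqrt\ell$, so Fano's inequality gives $H(M^t_x)\le H(M_x)+2\sqrt{\ell_x}+\ell_x\ln N$. Averaging,

$$\eta(t)\le\mathbf E_wH(M_x)+2U^{-2}+U^{-3}\le\mathbf E_wH(M_x)+1/d .$$

Since $U^{-4}\le\Lambda^2/(dr^2)$, these bounds combine to give

$$\mathbf E_w\Delta(M_x,M_y)\le\frac{24\Lambda^2}{r^2}\Big(\mathbf E_wH(M_x)+\frac3d\Big).$$

By the symmetry of $w$, this is the required average inequality. ∎

**Theorem 4.2** *(Square-Root Query Tree Theorem) There is an oracle, using only $m$, $\alpha$, $d$ and the current $\hat P_v$ and $f_v$, such that for every $A$ and every $P$ the run is good with probability at least $1-\delta$ whenever*

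$$m\ge\frac{15000}{\delta\alpha^2}\,\sqrt{5+\ln|T_A(P,\alpha)|}\ \ln\frac{2dqm}\delta .$$

*Here $|T_A(P,\alpha)|$ is the number of nodes in the true query tree.*

Proof. Write $T=T_A(P,\alpha)$. Use the kernels of Lemma 4.1 with $r=\alpha m/4$, which lies between $2\Lambda$ and $m$. In Lemma 3.4, take

$$L=\ln\frac{2dqm}\delta,\qquad\kappa_v(x)=\frac{12\Lambda^2}{r^2}\Big(H(M^v_x)+\frac3d\Big).$$

Fix $S$, and let $V$ be the last node of $A$ visited by the monitored run. It determines every choice and every decision to halt or continue. The chain rule for entropy therefore gives

$$\sum_v\rho_S(v)\,H\big(M^v_{m\hat P_v}\big)\le H(V).$$

The run can leave $T$ only by continuing at a bad node. There, continuing is at most $e^{-2L}$ times as likely as halting. Since the run halts at most once, $\Pr[V\notin T]\le e^{-2L}$. Also, $V$ takes at most $(d+1)(m+1)^{dq}\le e^{2dqm}$ values. Conditioning on whether $V\in T$,

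$$H(V)\le\ln2+\ln|T|+2dqm\,e^{-2L}\le\ln|T|+2 .$$

As $\sum_v\rho_S(v)\le d$ and $\Lambda\le5L$, we may take $B=4800L^2(5+\ln|T|)/(\alpha m)^2$. The first two terms in Lemma 3.4 then sum to at most $4800L\sqrt{5+\ln|T|}/(\alpha^2m)\le\delta/3$. ∎

If $\hat C_v$ denotes the children of $v$ that lie in $T$, then

$$\ln|T|\le\ln(d+1)+\max_{\text{paths in }T}\ \sum_v\ln|\hat C_v| .$$

So the theorem also takes the square root of the largest pruned choice complexity along a path. Pruned choice complexity is the quantity behind the Adaptive Microchoice bound.

### 4.2 Making the Algorithm Self-Bounding

The condition in Theorem 4.2 involves $P$, so the learner cannot check it. It can, however, check a completed run cheaply, because the queries of that run are fixed.

Run the algorithm with either oracle on each of $k=\lceil\log_2(2/\delta)\rceil$ independent samples of size $m$. Draw a checking sample of size $\lceil\ln(4kdq/\delta)/(2\alpha^2)\rceil$. Accept the first run whose answers are all within $2\alpha$ of the means on the checking sample.

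**Corollary 4.3** *For every $P$, the probability of accepting a run with an answer more than $3\alpha$ from its true value is at most $\delta/2$. If $m$ meets the condition of the corresponding theorem with $1/2$ in place of $\delta$, then with probability at least $1-\delta$ a run is accepted and all its answers are within $3\alpha$.*

Proof. Condition on the $k$ runs. By Hoeffding's inequality, with probability at least $1-\delta/2$ the checking sample is accurate to $\alpha$ on all of their at most $kdq$ queries. In that event every accepted run is accurate to $3\alpha$, and every good run passes the check. Under the condition on $m$, the probability that no run is good is at most $2^{-k}\le\delta/2$. ∎

## 5 A Matching Lower Bound

Our oracles see one node at a time. We now show that, in the worst case, access to the whole tree does not improve on them.

**Theorem 5.1** *(Optimality Theorem) Let $d\ge4608$, $q\ge2^{24}$ and $q\le N\le q^{\min(d,\sqrt q)}$. There is a tree $A$ over a finite example space, of depth at most $d$ and with at most $q$ queries and $N$ children per node, with the following property. Any procedure that maps $m$ examples to a leaf of $T_A(P,1/10)$ with probability at least $1/10$ for every $P$ must have*

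$$m\ge\frac{\sqrt{d\,\ln N\,\ln q}}{2000}.$$

Together with Theorem 3.5, this shows that in the stated range the sample complexity at tolerance $1/10$ and success probability $9/10$ is $\Theta(\sqrt{d\ln N\ln q})$.

The tree repeatedly selects coins of high bias. An example is erased from later rounds once it has shown too many heads on the selected coins. This caps the support that any one example can give to the selections.

### 5.1 The Construction

Set

$$R=\lfloor d/2\rfloor,\quad\beta=\lfloor\log_{16}\sqrt q\rfloor,\quad n=16^\beta,\quad b=\min\Big\{R,\Big\lfloor\frac{\ln N}{\ln q}\Big\rfloor\Big\},\quad k=bR,\quad\sigma=\sqrt k .$$

Then $\beta\ge3$, $\sigma\ge48$, $b\le\sigma$, $bn\le q$ and $n^b\le N$.

The tree has $R$ rounds, each consisting of a *selection node* followed by a *centering node*. Every selection node in the tree has its own $b$ groups of $n$ coins. An example has one entry for every coin in the tree, equal to $0$, $1$ or blank.

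- The selection node asks, for each of its coins, whether the entry is $1$. In each group it selects the coin with the largest answer, breaking ties by index. It has one child for each of the $n^b$ possible selections.
- Let $s_j(z)$ be the number of coins selected in rounds $1,\dots,j$ whose entry in $z$ is $1$. Let $s_0=\theta_0=0$. The centering node of round $j$ asks whether $s_j(z)>\theta_{j-1}$. It sets $\theta_j=\theta_{j-1}+\sigma$ if the answer is at least $1/2$, and $\theta_j=\theta_{j-1}$ otherwise. It has one child for each case.

An example is *live* at a selection node of round $j$ if $s_t(z)\le\theta_t+4\sigma$ for all $t<j$ along the path to that node. Liveness depends only on entries at proper ancestors.

A vector of biases $(p_u)$, one for each coin $u$, defines a distribution $P$. To draw an example, toss every coin independently. Then, working down from the root, record the tosses at nodes where the example is live and leave all other entries blank.

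### 5.2 Proof of Theorem 5.1

Draw the biases independently with density $\beta(1-p)^{\beta-1}$ on $[0,1]$. For a path, let $\mu_j$ be the sum of the biases selected in its first $j$ rounds.

*Step 1: the threshold tracks the mean.* Fix the biases and a path in $T_A(P,1/10)$. We claim that for all $j$,

$$\mu_j-2\sigma\le\theta_j\le\mu_j+3\sigma. \tag{4}$$

Call a draw of the tosses *typical* if, for every $j$, the number of heads among the coins selected through round $j$ differs from $\mu_j$ by less than $2\sigma$. The total variance is at most $k/4$. By Kolmogorov's maximal inequality, a draw is typical with probability at least $15/16$.

The claim holds at $j=0$. Assume it holds before round $j$. Then a typical example is live through round $j$, so $|s_j-\mu_j|<2\sigma$. Note that $0\le\mu_j-\mu_{j-1}\le\sigma$. There are three cases.

- If $\theta_{j-1}\le\mu_j-2\sigma$, the centering query has mean at least $15/16$. The threshold rises, and (4) holds.
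- If $\theta_{j-1}\ge\mu_j+2\sigma$, the query has mean at most $1/16$. The threshold stays, and (4) holds.
- Otherwise (4) holds after either move.

In particular, an example is live with probability at least $15/16$ in every round of the path.

*Step 2: the selected biases are large.* Call a group *poor* if all its biases are below $3/4$. This has probability $(1-4^{-\beta})^n\le e^{-\sqrt n}$. The tree has at most $(2n)^k$ paths, and each meets $k$ independent groups. Since $n\ge4096$, the probability that some path meets at least $k/4$ poor groups is at most

$$(2n)^k\,2^k\,e^{-k\sqrt n/4}<1/100 .$$

The mean of a selection query is the coin's bias times the probability of being live. On a path in the true tree, the coin selected from a group that is not poor therefore has bias at least $\frac{15}{16}\cdot\frac34-\frac2{10}>\frac12$. So with probability at least $99/100$, every path in the true tree has

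$$\mu_R\ge3k/8. \tag{5}$$

*Step 3: the posterior shrinks each bias.* For a coin $u$, let $m_u$ be the number of sample points whose entry is not blank, and let $Y_u$ be the number whose entry is $1$. The recorded entries determine the pattern of blanks, so the likelihood of the sample is

$$\prod_up_u^{Y_u}(1-p_u)^{m_u-Y_u}.$$

Given the whole sample, the biases are thus independent, with means $\hat p_u=(1+Y_u)/(1+\beta+m_u)$. Rearranging,

$$Y_u-m_u\hat p_u=(1+\beta)\hat p_u-1. \tag{6}$$

Condition on the sample and the procedure's random bits. This fixes the output path. Let $\hat\mu_j$ be the sum of $\hat p_u$ over the coins it selects through round $j$. By Kolmogorov's inequality under the posterior, with probability at least $15/16$,

$$|\mu_j-\hat\mu_j|<2\sigma\quad\text{for all }j. \tag{7}$$

*Step 4: counting.* Since $1/10>1/16+1/100$, there is an outcome in which the output path lies in the true tree and satisfies (4), (5) and (7). Fix such an outcome.

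Let $t_i\in\{1,\dots,R\}$ be the last round in which $z_i$ is live on this path. Then

$$s_{t_i}(z_i)\le\theta_{t_i-1}+4\sigma+b\le\mu_{t_i}+8\sigma\le\hat\mu_{t_i}+10\sigma .$$

Sum over the examples, regroup by coin, and apply (6):

$$10\sigma m\ge\sum_i\big(s_{t_i}(z_i)-\hat\mu_{t_i}\big)=\sum_{u\text{ selected}}(Y_u-m_u\hat p_u)=(1+\beta)\hat\mu_R-k .$$

By (5) and (7), $\hat\mu_R\ge3k/8-2\sigma\ge k/3$. The right side is therefore at least $(\beta-2)k/3\ge\beta k/9$, and so $m\ge\beta\sqrt{bR}/90$. Finally, $\beta\ge0.135\ln q$, $R\ge d/3$ and $b\ge\ln N/(3\ln q)$, which gives the stated bound. ∎

## 6 Comparison with Earlier Work

The bounds of [Fre98] and [LB03] leave the learner's hypothesis unchanged, and the Microchoice bound is cheap to compute. Description length arguments of the same kind appear in [DFH+15b] and, recently, in [BRW26]. All require a sample linear in the number of bits. Theorems 3.5 and 4.2 give up those two conveniences in exchange for the square root. Freund also counts a repeated query only once, whereas Theorem 4.2 counts nodes, so his bound can be smaller when many nodes share their queries.

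The closest upper bounds are those of Bassily et al. [BNS+16], whose stability argument and monitor we adapt. The score $D_c$ is analogous to the one in the inverse sensitivity mechanism [AD20]. With that score, the exponential mechanism [MT07] gives differential privacy at a cost proportional to $\ln N$. Lemma 3.2 gives a weaker form of stability, which is enough for generalization, at cost $\sqrt{\ln N\ln 2q}$. Paying only for the number of unstable decisions appears in [BTT18]. Theorem 4.2 also takes the square root of the information within each decision. Bounds that depend on the size of $Z$ [BNS+16] are incomparable with ours.

The proof of Lemma 3.2 borrows from geometry and probability. Duality with reversible Markov chains is Ball's approach to Lipschitz extension [Bal92]. The slow movement of such chains is the Markov type property, established for smooth normed spaces in [NPSS06], and our proof of it uses Davies' exponential tilting [Dav93]. Bounding the distance between walks from neighboring points by an entropy increment follows [BDKY15]. Lemma 3.3 is a relative of Jayram's inequality for Hellinger distance [Jay09]. To our knowledge, these tools have not previously been combined to stabilize an arbitrary rule. The checking step in Section 4.2 is a holdout argument; see [NK26] on certifying adaptive analyses.

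Access to the rule is essential. In the attack of Hardt and Ullman [HU14], each of $O(m)$ batches serves only to name one of $O(m)$ suspects, so $K=O(m\ln m)$. That attack defeats every oracle that is shown only the queries.

For the same reason, the lower bounds of [HU14, SU15] do not apply in our model. For publicly known analysts, Elder [Eld16] treats a restricted family of oracles, and Nissim, Stemmer and Tsfadia [NST23] treat efficient ones. Theorem 5.1 supplies the joint dependence on $d$, $N$ and $q$ that we need. Its removal of high-scoring examples is modeled on interactive fingerprinting [SU15], and its use of a beta prior follows the selection lower bound of [SU17].

## 7 Conclusion

When an oracle may inspect each rule and perturb answers within the tolerance, a sequence of choices based on statistical queries costs about the square root of its Microchoice complexity. Up to a logarithmic factor, only the nodes of the true query tree need be counted, and the result can be certified from data. At constant tolerance, the basic bound is optimal over the range in Theorem 5.1.

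Several questions remain. Which rules can be stabilized at this rate in polynomial time? Does Lemma 3.2 have an analogue for approximate differential privacy? Can an oracle that sees the whole tree achieve Theorem 4.2 with distinct queries counted in place of nodes?

## References

[AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[Bal92] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2:137–172, 1992.

[BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[BRW26] M. A. Bertran, A. Roth, and Z. S. Wu. What fits (into few tokens) doesn't overfit: Compression and generalization in ML research agents. arXiv:2606.11045, 2026.

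[BTT18] R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101, 2018.

[Dav93] E. B. Davies. Large deviations for heat kernels on graphs. *Journal of the London Mathematical Society*, 47:65–72, 1993.

[DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[Eld16] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

[Fre98] Y. Freund. Self bounding learning algorithms. In *COLT*, pages 247–258, 1998.

[HU14] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

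[Jay09] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[Kea93] M. Kearns. Efficient noise-tolerant learning from statistical queries. In *STOC*, pages 392–401, 1993.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

[LB03] J. Langford and A. Blum. Microchoice bounds and self bounding learning algorithms. *Machine Learning*, 51, 2003.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[NK26] M. Ngo and M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.

[NPSS06] A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134(1), 2006.

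[NST23] K. Nissim, U. Stemmer, and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. In *NeurIPS*, 2023.

[SU15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

[SU17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.
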